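# Third-order asymptotics for entanglement-assisted simulation of symmetric quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lungu, Wagner and Kontoyiannis showed that singularity lowers the cost of simulating a classical symmetric channel by $\frac12\log n$. We determine how large this saving can be for quantum channels simulated with shared entanglement. For every channel of positive dispersion that is covariant under an irreducible input representation, we find the cost in purified distance up to $O(1)$. The third-order term is $0$, $-\frac12\log n$ or $-\log n$: singularity and noncommutativity each save $\frac12\log n$. The same expansion holds for classical-quantum channels with positive dispersion and a unique, fully supported optimal input. No finite-dimensional channel of positive dispersion saves more than $\log n+O(1)$. A channel with two pure qubit outputs saves $\log n$ in diamond distance as well. The main tool is a rejection sampler for quantum inputs. It also shows that, for every channel, the one-shot simulation cost exceeds the smooth max-information by at most 12 bits on average over the target fidelity.

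## 1 Introduction

Channel simulation asks how much noiseless communication is needed to imitate a noisy channel. Alice receives the channel input and sends Bob one of $M$ messages. With the help of a resource shared in advance, Bob must produce an output close to that of the channel, whatever the input was. The fundamental limit is the least $M$ that achieves a given error $\epsilon$.

For a classical channel, common randomness and total variation (TV) error, Cao et al. [2] bounded this limit in terms of the smooth channel max-information:
$$I_{\max}^{\epsilon}\le \log M^*_\epsilon\le I_{\max}^{\epsilon-\delta}+\log\log\frac1\delta. \tag{1}$$
Lungu, Wagner and Kontoyiannis [1] used (1) to treat $n$ uses of a Gallager-symmetric channel with capacity $C$ and dispersion $V>0$. They proved that
$$\log M^*_\epsilon=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)-\frac s2\log n+O(\log\log n), \tag{2}$$
where $s=1$ for singular channels and $s=0$ otherwise. Singularity has a similar effect in channel coding [3] and in exact synthesis [4].

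For quantum channels with shared entanglement, the first-order term is given by the quantum reverse Shannon theorem [5, 6]. Berta and Cheng [7] recently found the second-order term in purified distance, with remainder $o(\sqrt n)$. For the dual coding problem, Fang and Song [8] reached a remainder of $O(\log n)$. They also found the third-order coding term for covariant channels whose Choi state commutes with its marginals.

Existing one-shot bounds are too coarse to give the third-order term for simulation. Oufkir, Fawzi and Berta [9] extended the doubly logarithmic overhead in (1) to classical-quantum (cq) channels. For quantum inputs, however, the protocol of [7, Lemma 3] pays $\log(1/\delta)$ for a loss of $\delta$ in squared fidelity. At the relevant scale $\delta=n^{-1/2}$, this is as large as the term we seek.

We remove this overhead in Theorem 3.2, which holds for every channel. We then consider symmetric quantum channels, and cq channels with a unique, fully supported optimal input. When $V>0$, we prove that at purified distance $\epsilon$,
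$$\log M^*_\epsilon=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon^2)-\frac{s+q}2\log n+O(1). \tag{3}$$
Here $s$ indicates singularity. The new parameter $q$ is $0$ if the joint reference-output state commutes with its marginals, and $1$ otherwise. All four cases occur; see Table 1.

The saving in (2) can therefore be doubled. Theorem 4.2 shows that it cannot be increased further for any channel of positive dispersion. Section 6 gives the corresponding expansions in diamond distance, the quantum version of TV, for commuting symmetric channels and for an example that saves $\log n$.

| | Commuting | Noncommuting |
|---|---|---|
| **Nonsingular** | $O(1)$: BSC, Pauli channels | $-\frac12\log n$: two mixed qubit states |
| **Singular** | $-\frac12\log n$: BEC, quantum erasure | $-\log n$: two pure states, complements of Pauli channels |

*Table 1: Third-order terms for symmetric channels with $V>0$. The examples are specified in Remark 5.1.*

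## 2 Notation, definitions and problem setup

### 2.1 Notation and definitions

All spaces are finite-dimensional, logarithms are natural, and identity operators are suppressed. Logarithms of positive operators are taken on their supports. For a Hermitian $X$, we write $\mathbb I\{X\in I\}$ for a spectral projection and $X_n$ for the sum of $X$ over $n$ tensor factors. The letter $K$ denotes a constant that may change from line to line. It may depend on the channel and on $\epsilon$, but not on $n$, on thresholds or on summation indices.

The fidelity of two positive operators is $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. It is jointly concave and monotone in each argument [10]. We use Uhlmann's theorem in the following form: for a vector $\psi$ on $RBE$,
$$F(\psi_{RB},\tau)=\max\{|\langle\psi|\chi\rangle| : \chi\in RBE,\ \chi_{RB}\le\tau\}. \tag{4}$$

Let $\mathcal N$ be a channel from $A$ to $B$ with Stinespring isometry $U:A\to BE$. Applying $U$ to a purification of an input state $\theta$ gives a vector $\psi$ on $RBE$. Its marginals are $\rho_{RB},\rho_{RE},\rho_R,\rho_E$ and $\sigma:=\rho_B$. We choose $R$ and $E$ so that $\rho_R$ and $\rho_E$ are invertible. Following [7], the *information density* is the observable
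$$\imath:=H-\log\sigma,\qquad\text{where } H:=\log\rho_E-\log\rho_R .$$
Its mean in $\psi$ is the mutual information $I(R;B)$. From now on $\theta$ maximises this mean, which is then the entanglement-assisted capacity $C$. We let $V$ be the variance of $\imath$ and put
$$g_n(x):=nC+\sqrt{nV}\,\Phi^{-1}(x),\qquad \Phi_n(\gamma):=\Phi\Big(\frac{\gamma-nC}{\sqrt{nV}}\Big).$$

**Definition 2.1.** The channel is *singular* at $\theta$ if $\rho_{RB}^2=(\rho_R\otimes w)\rho_{RB}$ for some positive definite $w$ on $B$. It is *commuting* at $\theta$ if $\rho_{RB}$ commutes with $\rho_R$ and with $\sigma$. Let $s=1$ if it is singular and $s=0$ otherwise. Let $q=0$ if it is commuting and $q=1$ otherwise. Put $\kappa:=(s+q)/2$.

**Definition 2.2.** The channel is *symmetric* if $\mathcal N(u_g\cdot u_g^\dagger)=v_g\mathcal N(\cdot)v_g^\dagger$ for unitary representations $u,v$ of a compact group, with $u$ irreducible. It is *regular* in either of two cases:

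(a) It is symmetric. We then take $\theta$ maximally mixed, which is optimal by concavity.

(b) It is a cq channel, $\mathcal N(X)=\sum_x\langle x|X|x\rangle\rho_x$, whose capacity-achieving distribution $\nu^*$ is unique and has full support. We then take $\theta=\operatorname{diag}(\nu^*)$.

**Remark 2.1.** In case (b), singularity means that $\rho_x^2=w\rho_x$ for all $x$. For a classical channel this is the definition in [1]. Commutativity means that $[\rho_x,\sigma]=0$ for all $x$. Case (b) includes every binary-input cq channel with $\rho_0\ne\rho_1$.

### 2.2 Problem setup

For completely positive maps $\mathcal N,\mathcal M$, let $F(\mathcal N,\mathcal M)$ be the minimum of $F(\mathcal N(\phi),\mathcal M(\phi))$ over pure states $\phi$ on $RA$. Let $\Delta(\mathcal N,\mathcal M)=\frac12\|\mathcal N-\mathcal M\|_\diamond$.

**Definition 2.3.** In a size-$M$ *simulation code*, Alice and Bob share an entangled state. Alice measures her share together with the input and sends the outcome, which lies in $[M]$. Bob applies to his share a channel that depends on the outcome.

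Let $M^*_\epsilon(\mathcal N)$ be the least size of a code whose induced channel $\mathcal M$ has purified distance at most $\epsilon$ from $\mathcal N$, that is, $F(\mathcal N,\mathcal M)^2\ge1-\epsilon^2$. Let $M^\Delta_\epsilon(\mathcal N)$ be the least size for which $\Delta(\mathcal N,\mathcal M)\le\epsilon$.

For $Z\ge0$ on $B$, write $\mathcal M\preceq Z$ if $\mathcal M(\phi)\le\phi_R\otimes Z$ for every $\phi$. It suffices to check this for a maximally entangled $\phi$. For $W:A\to BE$, write $W\preceq Z$ if the map $X\mapsto\operatorname{Tr}_E WXW^\dagger$ has this property.

**Definition 2.4.** For $m\ge1$, let
$$f(m):=\max\{F(\mathcal N,\mathcal M):\ \mathcal M\text{ a channel},\ \mathcal M\preceq Z,\ \operatorname{Tr}Z\le m\},$$
and let $f(m):=0$ for $m<1$. The *smooth channel max-information* is
$$I^\epsilon_{\max}(\mathcal N):=\log\min\{m:f(m)^2\ge1-\epsilon^2\}.$$

Every size-$M$ code satisfies $\mathcal M\preceq Z$ for some $Z$ of trace $M$, and this condition characterises the channels obtainable with non-signalling assistance; see [11] and [7, Section 2.1]. In particular,
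$$I^\epsilon_{\max}(\mathcal N)\le\log M^*_\epsilon(\mathcal N). \tag{5}$$

## 3 General upper bound: Rejection sampling with a quantum input

As in [7, 9, 12, 13], Alice and Bob share many entangled pairs, and Alice tells Bob which of his systems to output. She tests the pairs one at a time. The difficulty is that each rejection disturbs her input.

We compensate by letting her aim at an average of approximations with geometrically decreasing costs. Where these approximations disagree, their average is shorter than they are. The probability saved in this way covers the disturbance.

**Lemma 3.1.** Let $|\omega\rangle_{B'B}$ purify a state $\omega$ on $B$, and put $\Omega:=I_A\otimes|\omega\rangle$. Let $W_0,W_1,\ldots:A\to BE$ be contractions with $W_t\preceq\mu2^{-t}\omega$, and put $\bar W:=\sum_{t\ge0}2^{-t-1}W_t$. Suppose that $0<a<1$ and $a\le1/(64\mu)$. Then there are operators $S_1:AB'\to E$ and $S_0:AB'\to AB'$ such that
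$$S_0^\dagger S_0+S_1^\dagger S_1\le I,\qquad S_1\Omega=\sqrt a\,\bar W,\qquad \Omega^\dagger S_0\Omega=\sqrt{1-a}\,I_A .$$

*Proof.* Fix unit vectors $\phi\in RA$ and $e\in RB$. Put $\beta=\phi_R\otimes\omega$ and $p=\langle e|\beta|e\rangle$. Consider the vectors $v_t=\langle e|W_t|\phi\rangle\in E$ and their average $\bar v=\sum_t2^{-t-1}v_t$, and put $y=\|\bar v\|^2$. By assumption $\|v_t\|^2\le\mu2^{-t}p$, so $y\le\mu p$.

Suppose $y>0$, and take the least $t$ with $\mu2^{-t}p\le y/4$. Then $\|v_t-\bar v\|^2\ge y/4$. Also $t\ge1$, so minimality gives $2^{-t-1}>y/(16\mu p)$. Keeping only this term of the variance, we obtain
$$\sum_t2^{-t-1}\|v_t\|^2=y+\sum_t2^{-t-1}\|v_t-\bar v\|^2\ge y+\frac{y^2}{64\mu p}\ge y+\frac{ay^2}{p}. \tag{6}$$

Since $ay\le p$ for all $\phi$ and $e$, we have $\sqrt a\,\bar W\preceq\omega$. Apply $\sqrt a\,\bar W$ and $\Omega$ to a maximally entangled vector. The $RB$ marginal of the first result is dominated by that of the second, so the two are related by a contraction on the purifying systems. This gives a contraction $S_1$ with $S_1\Omega=\sqrt a\,\bar W$.

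Put $S=(I-S_1^\dagger S_1)^{1/2}$. The $RB$ marginals of $\Omega\phi$ and $S\Omega\phi$ are $\beta$ and $\beta'=\beta-a\operatorname{Tr}_E\bar W\phi\bar W^\dagger$. By the Fuchs–Caves theorem [14], $F(\beta,\beta')$ equals the classical fidelity of the outcomes of a measurement in some orthonormal basis $\{e_i\}$ of the support of $\beta$. Let $p_i,y_i$ be the values of $p,y$ at $e_i$. Since $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$,
$$F(\beta,\beta')=\sum_ip_i\sqrt{1-\frac{ay_i}{p_i}}\ \ge\ 1-\frac a2\sum_i\Big(y_i+\frac{ay_i^2}{p_i}\Big)\ \ge\ 1-\frac a2\ \ge\ \sqrt{1-a}.$$
The second inequality uses (6) and $\|W_t\phi\|\le1$.

This holds for every $\phi$. Lemma A.1(i) therefore gives a contraction $D$ on $AB'$ such that $Y:=\Omega^\dagger DS\Omega$ satisfies $\operatorname{Re}Y\ge\sqrt{1-a}\,I_A$. Hence $\sqrt{1-a}\,Y^{-1}$ is a contraction. We use it to correct the input, as a similar inverse is used in [7, Section 2.2]. The operator $S_0=\sqrt{1-a}\,Y^{-1}DS$ has the required properties. $\square$

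**Theorem 3.2.** For every channel $\mathcal N$ and every real $m\ge1$, there is a code of size at most $256m$ whose induced channel satisfies
$$F(\mathcal N,\mathcal M)\ \ge\ \sum_{t\ge0}\frac{t+1}{2^{t+2}}\,f(m4^{-t}). \tag{7}$$
The weights in (7) form a probability distribution with mean $2$.

*Proof.* For each $t$ with $m4^{-t}\ge1$, take an optimiser for $f(m4^{-t})$ and apply Lemma A.1(i). This gives a contraction $W_t:A\to BE$ and an operator $Z_t\ge0$ with
$$\operatorname{Re}U^\dagger W_t\ge f(m4^{-t})\,I,\qquad W_t\preceq Z_t,\qquad \operatorname{Tr}Z_t=m4^{-t}.$$
For the remaining $t$, the same relations hold with $W_t=0$ and any $Z_t\ge0$ of that trace. Then $\omega=\frac1{2m}\sum_t2^tZ_t$ is a state, and $W_t\preceq2m2^{-t}\omega$.

The code has one stage for each $r\ge0$ with $m4^{-r}\ge1$. Stage $r$ uses $n_r=\lfloor128m2^{-r}\rfloor\ge127m2^{-r}$ copies of $|\omega\rangle$, so there are at most $256m$ pairs in all. Put
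$$\mu_r=2m2^{-r},\qquad a_r=1-2^{-1/n_r}\le\frac{\log2}{n_r}\le\frac1{64\mu_r}.$$
Apply Lemma 3.1 with these parameters to the sequence $W_r,W_{r+1},\ldots$, and call the resulting average $\bar W_r$.

Alice goes through the pairs in order. On each she performs the instrument with Kraus operators $S_1$ (accept), $S_0$ (continue) and $(I-S_0^\dagger S_0-S_1^\dagger S_1)^{1/2}$ (abort). She sends the index of the accepted pair, or $1$ if there is none. Bob outputs his half of that pair.

Fix an input $\phi$, and consider the branch in which a given pair of stage $r$ is accepted. All other pairs are discarded. Projecting them onto $|\omega\rangle$ can therefore only decrease the unnormalised output of this branch in the operator order.

Each earlier pair has been acted on exactly once, by some $S_0$. After the projection it contributes only the corresponding scalar $\sqrt{1-a}$. The accepted pair contributes $\sqrt{a_r}\,\bar W_r$. Summing over the branches and using $(1-a_r)^{n_r}=1/2$ gives
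$$\mathcal M(\phi)\ \ge\ \sum_{r\ge0}2^{-r-1}\operatorname{Tr}_E\bar W_r\phi\bar W_r^\dagger,$$
where $\bar W_r=0$ for the stages that were omitted. By monotonicity, concavity and (4),
$$F(\mathcal N(\phi),\mathcal M(\phi))\ge\sum_r2^{-r-1}\operatorname{Re}\langle\phi|U^\dagger\bar W_r|\phi\rangle\ge\sum_{r,t\ge0}2^{-r-t-2}f(m4^{-r-t}).$$
This is (7). $\square$

**Corollary 3.3.** For every channel, with $\epsilon(c)=\sqrt{1-c^2}$,
$$0\le\int_0^1\Big[\log M^*_{\epsilon(c)}(\mathcal N)-I_{\max}^{\epsilon(c)}(\mathcal N)\Big]\,dc\le12\log2 .$$

*Proof.* Let $c$ be uniform on $(0,1)$, and let $L^*$ and $L$ be the two terms of the integrand. Both are bounded, by teleportation, and $\mathbb P(L\le x)=f(e^x)$. Let $N$ be independent of $c$ and distributed according to the weights in (7). The theorem says that
$$\mathbb P(L^*\le x+\log256)\ge\mathbb P(L+N\log4\le x)\quad\text{for all }x.$$
Hence $\mathbb EL^*\le\mathbb EL+\log256+2\log4$. The lower bound is (5). $\square$

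By Fatou's lemma, along any sequence of channels the gap in (5) can tend to infinity only for a null set of $\epsilon$.

## 4 General lower bound

We cut $\psi^{\otimes n}$ into bands on which the information density is nearly constant, as in the second-order analyses [15] and [7, Section 3.4]. A cheap simulation has little overlap with the high bands. The basic estimate for the squared overlap improves by a factor $\sqrt n$ if the channel is nonsingular, and by another such factor if it is commuting.

**Lemma 4.1.** Let $\mathcal N$ be any channel and $\theta$ a capacity-achieving input with $V>0$. Let $\gamma$ be an integer, and let $\mathcal M\preceq Z$ be a channel from $A^n$ to $B^n$ with $\operatorname{Tr}Z\le e^\gamma n^{-\kappa}$. Then
$$F(\mathcal N^{\otimes n},\mathcal M)^2\le\Phi_n(\gamma)+K/\sqrt n. \tag{8}$$
If $q=0$, then also
$$\Delta(\mathcal N^{\otimes n},\mathcal M)\ge1-\Phi_n(\gamma)-K/\sqrt n. \tag{9}$$

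*Proof.* In this proof, $\psi$ and its marginals denote their $n$-th tensor powers. Let $\tau\le\rho_R\otimes Z$ be the output of $\mathcal M$ on the purification of $\theta^{\otimes n}$. For integers $j,k,l$, define
$$P_k=\mathbb I\{k\le H_n<k+1\},\qquad Q_l=\mathbb I\{l\le\log\sigma<l+1\},\qquad\psi_j=\sum_kP_kQ_{k-j}\psi .$$
The $P_k$ act on $R^nE^n$ and the $Q_l$ on $B^n$. The vectors $\psi_j$ are orthogonal, and $|\imath_n-j|<1$ on $\psi_j$. The Berry–Esseen theorem gives
$$\sum_{j\le\gamma}\|\psi_j\|^2\le\Phi_n(\gamma)+\frac K{\sqrt n},\qquad\|\psi_j\|^2\le\frac K{\sqrt n}. \tag{10}$$

*The effect of nonsingularity.* Put $\sigma_k=\operatorname{Tr}_{RE}(P_k|\psi\rangle\langle\psi|)$. We claim that there is an operator $\Gamma\ge I$ on $B^n$, commuting with $\sigma$, such that
$$\operatorname{Tr}\sigma\Gamma^2\le K,\qquad\sigma_k\le\eta\,\sigma\Gamma\ \text{ for all }k,\qquad\text{where }\eta=Kn^{-(1-s)/2}. \tag{11}$$
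If $s=1$, take $\Gamma=I$.

If $s=0$, then $H$ does not commute with the single-letter $RE$ marginal, by Lemma A.2. Lemma A.3 then gives $P_k\le\eta\Lambda$, where $\Lambda$ commutes with $\rho_{RE}$. Choose a Schmidt decomposition of $\psi$ across $RE:B$ whose $RE$ vectors are eigenvectors of $\Lambda$. Let $\Gamma$ have the same eigenvalues on the corresponding $B$ vectors, and equal $I$ on the kernel of $\sigma$. The positive map $X\mapsto\operatorname{Tr}_{RE}(X|\psi\rangle\langle\psi|)$ sends $\Lambda$ to $\sigma\Gamma$. This proves (11).

For $t\ge1$, put $\Pi_t=\mathbb I\{\Gamma\le e^{t/2}\}$, and write
$$\psi=\xi+\sum_{t\ge1}\Pi_t\psi_{\gamma+t},\qquad\xi=\sum_{j\le\gamma}\psi_j+\sum_{t\ge1}(I-\Pi_t)\psi_{\gamma+t}. \tag{12}$$
The summands of $\xi$ are orthogonal, because $\Pi_t$ commutes with every $P_k$ and $Q_l$. If $s=1$, the second sum in $\xi$ vanishes. If $s=0$, then (11) gives
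$$\|(I-\Pi_t)\psi_j\|^2=\sum_k\operatorname{Tr}(I-\Pi_t)Q_{k-j}\sigma_k\le\eta\operatorname{Tr}(I-\Pi_t)\sigma\Gamma\le\frac{Ke^{-t/2}}{\sqrt n}.$$
In both cases,
$$\|\xi\|^2\le\Phi_n(\gamma)+K/\sqrt n. \tag{13}$$

*The high bands.* Since $\rho_E$ is invertible, there is a unique operator $T_j$ on $R^nB^n$ that vanishes on the kernel of $\rho_{RB}$ and satisfies $T_j\psi=\psi_j$. The $RB$ marginal of $\rho_E^{-1/2}\psi$ is the support projection of $\rho_{RB}$. Hence the $RB$ marginal of $\rho_E^{-1/2}\psi_j$ is $T_jT_j^\dagger$.

Take $j=\gamma+t$. Using $\rho_R\otimes\rho_E^{-1}=e^{-H_n}$ and then (11), we find
$$\begin{aligned}
u_t:=\operatorname{Tr}\tau\,\Pi_tT_jT_j^\dagger\Pi_t
&\le\langle\psi_j|e^{-H_n}\otimes\Pi_tZ\Pi_t|\psi_j\rangle\\
&\le\sum_ke^{-k}\operatorname{Tr}Z\,\Pi_tQ_{k-j}\sigma_kQ_{k-j}\Pi_t\\
&\le\eta\,e^{1-j+t/2}\operatorname{Tr}Z\ \le\ Ke^{-t/2}n^{-(1+q)/2}.
\end{aligned} \tag{14}$$
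If $\chi_{RB}\le\tau$, then $|\langle\Pi_t\psi_j|\chi\rangle|=|\langle\psi|T_j^\dagger\Pi_t\chi\rangle|\le\sqrt{u_t}$.

*The effect of commutativity.* Suppose $q=0$. Functions of $\rho_E$ act on $\psi$ as the same functions of $\rho_{RB}$. So $P_k\psi=\hat P_k\psi$, where $\hat P_k$ is the corresponding spectral projection of $\log\rho_{RB}-\log\rho_R$ within the support of $\rho_{RB}$. These projections commute with the $Q_l$, so $T_j=\sum_kQ_{k-j}\hat P_k$ is a projection. Thus $\psi_j=T_j\psi_j$, and the last bound improves to $\|\psi_j\|\sqrt{u_t}$.

For either value of $q$, (10) and (14) now give
$$|\langle\Pi_t\psi_{\gamma+t}|\chi\rangle|\le Ke^{-t/4}/\sqrt n .$$
By (4) and (12), $F(\rho_{RB},\tau)\le\|\xi\|+K/\sqrt n$. Squaring and using (13) proves (8).

*Proof of (9).* Put $Y=\sum_{t\ge1}e^{t/4}\Pi_tT_{\gamma+t}\Pi_t$. By (14), $\operatorname{Tr}\tau Y\le K/\sqrt n$. For any vector $v$, (12) and the Cauchy–Schwarz inequality give
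$$|\langle\psi|v\rangle|^2\le\Big(\|\xi\|^2+\sum_{t\ge1}e^{-t/4}\|\psi_{\gamma+t}\|^2\Big)\langle v|I+Y|v\rangle .$$
Taking $v=(I+Y)^{-1}\psi$ shows that $\operatorname{Tr}\rho_{RB}(I+Y)^{-1}\le\Phi_n(\gamma)+K/\sqrt n$. The test $Y(I+Y)^{-1}$ therefore accepts $\rho_{RB}$ with probability at least $1-\Phi_n(\gamma)-K/\sqrt n$. It accepts $\tau$ with probability at most $K/\sqrt n$. $\square$

**Theorem 4.2.** Let $\mathcal N$ be any channel, $\theta$ any capacity-achieving input with $V>0$, and $\epsilon\in(0,1)$. Then, as $n\to\infty$,
$$\log M^*_\epsilon(\mathcal N^{\otimes n})\ge I^\epsilon_{\max}(\mathcal N^{\otimes n})\ge g_n(1-\epsilon^2)-\kappa\log n-O(1).$$

*Proof.* Apply (8) with $\gamma=\lceil I^\epsilon_{\max}(\mathcal N^{\otimes n})+\kappa\log n\rceil$. It gives $\gamma\ge g_n(1-\epsilon^2-K/\sqrt n)\ge g_n(1-\epsilon^2)-K$. $\square$

The dispersion in the second-order expansion of [7] is the value of $V$ at a suitable capacity-achieving input. Since $\kappa\le1$, the remainder in that expansion is at least $-\log n-O(1)$ whenever the dispersion is positive.

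## 5 Regular channels

We adapt the mass-erasure construction of [1] by erasing amplitudes whose information density exceeds a threshold. The cost is governed by the last band that is kept. In the noncommuting case, an uncertainty relation keeps typical eigenvectors of the target from concentrating in that band. An operator $\Lambda$ measures how atypical an eigenvector is, and we lower its threshold accordingly.

For a state $\rho$ and a positive definite state $\zeta$, let $\imath(\rho,\zeta)$ be the following random variable. Draw an eigenvector of $\rho$ with probability equal to its eigenvalue $\mu$. Measure $\zeta$ on it, obtaining an eigenvalue $z$, and return $\log(\mu/z)$. The law of this variable does not depend on the eigenbasis. It has mean $D(\rho\|\zeta)$, and for tensor products it is a sum of independent terms.

**Lemma 5.1.** Let $\Lambda\ge I$ commute with $\rho$, and suppose that $Q_l:=\mathbb I\{l\le\log\zeta<l+1\}\le\eta\Lambda$ for all integers $l$. For an integer $\gamma$, put
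$$P'_k=\mathbb I\{e^k\le\rho\Lambda^2<e^{k+1}\},\qquad T=\sum_{k-l\le\gamma}Q_lP'_k,\qquad p=\operatorname{Tr}T\rho T^\dagger .$$
Then the following hold.

(i) We have $p\ge\mathbb P(\imath(\rho,\zeta)\le\gamma)-2\eta\operatorname{Tr}\rho\Lambda^2$, and the last term may be omitted if $\Lambda=I$. If $p>0$, then $F(\rho,T\rho T^\dagger/p)^2\ge p$.

(ii) We have $T\rho T^\dagger\le36\eta e^\gamma\zeta$.

(iii) Suppose that $\hat w>0$ commutes with $\zeta$ and satisfies $\hat w\rho=\rho^2$. With $J=\log\hat w-\log\zeta$,
$$T\rho T^\dagger\le36\eta e^{\gamma/2}\,\zeta e^{J/2}\,\mathbb I\{J<\gamma+1\}.$$

*Proof.* (i) Use a joint eigenbasis of $\rho$ and $\Lambda$ in the definition of $\imath(\rho,\zeta)$, and let $\lambda$ be the eigenvalue of $\Lambda$. By orthogonality,
$$p=\operatorname{Tr}T\rho=\mathbb P\big(\lfloor\log\mu\lambda^2\rfloor-\lfloor\log z\rfloor\le\gamma\big)\ge\mathbb P\big(\imath(\rho,\zeta)+2\log\lambda\le\gamma\big).$$
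Given the eigenvector, the event $\gamma-2\log\lambda<\imath(\rho,\zeta)\le\gamma$ confines $\log z$ to at most $2\log\lambda+2\le2\lambda$ intervals $[l,l+1)$. Each has conditional probability at most $\eta\lambda$. This proves the bound on $p$. Uhlmann's theorem gives $F(\rho,T\rho T^\dagger)\ge\operatorname{Tr}T\rho=p$.

(ii) Let $\alpha\in\{\frac14,\frac12\}$. We have $\|Q_l\Lambda^{-1/2}\|\le\sqrt\eta$ and $\Lambda^{1/2}\rho^\alpha\le(\rho\Lambda^2)^\alpha$. Hence
$$\|\zeta^{-\alpha}Q_lP'_k\rho^\alpha\|\le\sqrt\eta\,e^{\alpha(k-l+1)} .$$
For fixed $k-l$, these operators have orthogonal supports and orthogonal ranges, so their sum obeys the same bound. Summing over $k-l\le\gamma$ gives $\|\zeta^{-\alpha}T\rho^\alpha\|\le6\sqrt\eta\,e^{\alpha\gamma}$. Equivalently,
$$T\rho^{2\alpha}T^\dagger\le36\eta e^{2\alpha\gamma}\zeta^{2\alpha}. \tag{15}$$
The case $\alpha=\frac12$ is (ii).

(iii) The operator $\hat w$ commutes with each $Q_l$ and agrees with $\rho$ on the support of $\rho$. Thus $T\rho^{1/2}=\hat w^{1/4}T\rho^{1/4}$. Now (15) with $\alpha=\frac14$ gives $T\rho T^\dagger\le36\eta e^{\gamma/2}\zeta e^{J/2}$.

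On the range of $Q_lP'_k$ we have $\log\hat w<k+1$ and $\log\zeta\ge l$. So the range of $T$ lies in that of $\mathbb I\{J<\gamma+1\}$. Compressing by this projection completes the proof. $\square$

**Theorem 5.2.** Let $\mathcal N$ be regular with $V>0$. As $n\to\infty$, uniformly for $\epsilon$ in compact subsets of $(0,1)$,
$$I^\epsilon_{\max}(\mathcal N^{\otimes n})\le g_n(1-\epsilon^2)-\kappa\log n+O(1).$$

*Proof.* Since $\theta>0$, all outputs lie in the support of $\sigma$, so we may assume $\sigma>0$.

*Symmetric channels.* Take $\rho=\rho_{RB}^{\otimes n}$ and $\zeta=(\rho_R\otimes\sigma)^{\otimes n}$. Measuring $E$ in its Schmidt basis shows that $\imath(\rho,\zeta)$ has the law of $\imath_n$.

If $q=0$, take $\Lambda=I$ and $\eta=1$. If $q=1$, then $\rho_{RB}$ does not commute with $\log(\rho_R\otimes\sigma)$, because $\rho_R$ is a multiple of the identity. Lemma A.3 then supplies $\Lambda$ with $\eta=K/\sqrt n$ and $\operatorname{Tr}\rho\Lambda^2\le K$.

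In both cases Lemma 5.1(i) and the Berry–Esseen theorem give $p\ge\Phi_n(\gamma)-K/\sqrt n$. We may therefore choose $\gamma\le g_n(1-\epsilon^2)+K$ with $p\ge1-\epsilon^2$. We claim that the state $\tau=T\rho T^\dagger/p$ satisfies
$$\tau\le\rho_R^{\otimes n}\otimes Z\quad\text{for some }Z\text{ with}\quad\operatorname{Tr}Z\le Ke^\gamma n^{-\kappa}. \tag{16}$$

For $s=0$, this is Lemma 5.1(ii). For $s=1$, use part (iii) with $\hat w=(\rho_R\otimes w)^{\otimes n}$, which commutes with $\zeta$ by Lemma A.2. Then $J=(\log w-\log\sigma)_n$ acts on $B^n$ alone, and under $\sigma^{\otimes n}$ it has the law of $\imath_n$. By the Berry–Esseen theorem, each unit interval has probability at most $K/\sqrt n$. Therefore
$$\operatorname{Tr}\sigma^{\otimes n}e^{J/2}\,\mathbb I\{J<\gamma+1\}\le Ke^{\gamma/2}/\sqrt n, \tag{17}$$
and (16) follows.

Average $\tau$ over conjugation by $\bar u_g\otimes v_g$, independently in each factor. Since $\rho$ is invariant, the fidelity does not decrease, and (16) persists with $Z$ replaced by its average. By Schur's lemma, the new $R^n$ marginal is maximally mixed. So the averaged state is the Choi state of a covariant channel $\mathcal M\preceq Z$. Lemma A.1(ii) gives $F(\mathcal N^{\otimes n},\mathcal M)^2\ge1-\epsilon^2$.

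*Classical-quantum channels.* By joint concavity, it suffices to approximate each $\rho_{x^n}$ by a state lying below a common operator $Z$. We use a net of output states, following Tomamichel and Tan [16].

Write $\sigma_\nu=\sum_x\nu(x)\rho_x$. Since $\nu^*$ has full support, $D(\rho_x\|\sigma)=C$ for all $x$. Hence, for every state $\sigma'>0$,
$$\sum_x\nu(x)D(\rho_x\|\sigma')=C-D(\sigma_\nu\|\sigma)+D(\sigma_\nu\|\sigma'). \tag{18}$$
Uniqueness of $\nu^*$ forces the affine map $\nu\mapsto\sigma_\nu$ to be injective. Pinsker's inequality then gives $D(\sigma_\nu\|\sigma)\ge4b\|\nu-\nu^*\|^2$ for some $b>0$.

Suppose first that the type $\nu$ of $x^n$ is within a small fixed distance $\delta$ of $\nu^*$. Choose an integer vector $u$ with zero sum such that $\nu_u=\nu^*+u/\sqrt n$ is within $K/\sqrt n$ of $\nu$. Take $\rho=\rho_{x^n}$ and $\zeta=\sigma_{\nu_u}^{\otimes n}$.

By (18), the mean of $\imath(\rho,\zeta)$ is at most $nC-2b\|u\|^2+K$. Its variance per letter is a smooth function of $(\nu,\nu_u)$ that equals $V$ at $(\nu^*,\nu^*)$. For small $\delta$, its standard deviation is therefore at least $\sqrt{nV/2}$, and differs from $\sqrt{nV}$ by at most $K(1+\|u\|)$. Its summands are uniformly bounded.

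If $q=0$, take $\Lambda=I$. If $q=1$, fix a letter $x_0$ with $[\rho_{x_0},\sigma]\ne0$. For small $\delta$, this letter occurs at least $n\nu^*(x_0)/2$ times, and $\|[\log\sigma_{\nu_u},\rho_{x_0}]\|_2$ is bounded below. Apply Lemma A.3 on the positions where $x_0$ occurs. The other positions only shift $\log\zeta$ by a commuting operator, so $Q_l\le K\Lambda/\sqrt n$.

It follows that the threshold $\gamma_u=\lceil g_n(1-\epsilon^2)-b\|u\|^2+K\rceil$ gives $p\ge1-\epsilon^2$. If $s=1$, then $w$ commutes with every $\rho_x$ and hence with $\sigma_{\nu_u}$. So part (iii) applies with $\hat w=w^{\otimes n}$. By continuity of the variance, (17) holds with $\sigma_{\nu_u}$ in place of $\sigma$.

Lemma 5.1 thus bounds the approximating state by an operator $Z_u$ that depends only on $u$ and has trace at most $Ke^{\gamma_u}n^{-\kappa}$. The sum of these traces is at most $Ke^{g_n(1-\epsilon^2)}n^{-\kappa}$.

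For each remaining type, take $\zeta=((\sigma+\sigma_\nu)/2)^{\otimes n}$ and $\Lambda=I$. By (18) and convexity, the mean of $\imath(\rho,\zeta)$ is at most $n(C-2b\delta^2)$. Its variance is at most $Kn$. With $\gamma=\lceil n(C-b\delta^2)\rceil$, Chebyshev's inequality gives $p\ge1-K/n$. There are polynomially many types, so the operators supplied by Lemma 5.1(ii) have negligible total trace. Taking $Z$ to be the sum of all the dominating operators completes the proof. $\square$

**Theorem 5.3.** Let $\mathcal N$ be regular with $V>0$, and let $\epsilon\in(0,1)$. Then, as $n\to\infty$,
$$\log M^*_\epsilon(\mathcal N^{\otimes n})=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon^2)-\frac{s+q}2\log n+O(1).$$
The same expansion holds for $I^\epsilon_{\max}(\mathcal N^{\otimes n})$.

*Proof.* By Theorems 4.2 and 5.2, only the upper bound on $M^*_\epsilon$ remains. Put $c=\sqrt{1-\epsilon^2}$, and fix $\delta>0$ with $[c-\delta,c+\delta]\subset(0,1)$. Let $f$ refer to $\mathcal N^{\otimes n}$. For $x$ in this interval, Theorem 5.2 gives $f(m(x))\ge x$, where
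$$\log m(x)=g_n(x^2)-\kappa\log n+K .$$

The derivative of $\log m(x)$ is bounded above and below by positive multiples of $\sqrt n$. So there is a constant $K_0$ such that $m(x)4^{-t}\ge m(x-K_0t/\sqrt n)$ whenever $x\in[c,c+\delta]$ and $K_0t/\sqrt n\le\delta$. With $K_1=K_0/\delta$, it follows that
$$f(m(x)4^{-t})\ge x-K_1t/\sqrt n\qquad\text{for all }t\ge0,$$
since the right side is negative for the remaining $t$.

Take $x=c+2K_1/\sqrt n$. Theorem 3.2 gives a code of size at most $256m(x)\le Km(c)$ and fidelity at least $c$. $\square$

**Corollary 5.4.** Let $\mathcal N$ be symmetric, with input dimension $d$ and $V>0$, and let $\mathcal N^c$ be its complementary channel. For $\epsilon\in(0,1)$,
$$\log M^*_\epsilon(\mathcal N^{\otimes n})+\log M^*_{\sqrt{1-\epsilon^2}}\big((\mathcal N^c)^{\otimes n}\big)=2n\log d-\log n+O(1).$$

*Proof.* By uniqueness of the minimal Stinespring isometry, $\mathcal N^c$ is symmetric. Its information density is $2\log d-\imath$. By Lemma A.2, each of the two channels is singular exactly when the other is commuting. So their coefficients $\kappa$ sum to $1$. $\square$

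**Remark 5.1.** The examples in Table 1 are checked as follows.

- Classical channels are commuting, so their coefficients agree with (2).
- The quantum erasure channel with erasure probability $\delta$ is commuting. It is singular, with $w=d(1-\delta)$ on the data and $w=\delta$ on the flag.
- A Pauli channel has $\sigma=I/2$, so it is commuting. If it were singular, tracing out $R$ would give $w\propto I$. Then $\rho_{RB}$ would be a multiple of a projection, and $V=0$. So $\kappa=0$ when $V>0$, and the complement has $\kappa=1$.
- The cq channel with outputs $(I\pm aX+bZ)/2$, where $X,Z$ are Pauli matrices and $ab\ne0$, is noncommuting. It has $V>0$, since $V=0$ would make each $(\log\sigma)\rho_x$ Hermitian. It is singular exactly when its outputs are pure.

## 6 Diamond distance

The savings above are not peculiar to purified distance. They also appear under the direct analogue of the criterion in [1].

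**Theorem 6.1.** Let $\epsilon\in(0,1)$.

(a) If $\mathcal N$ is symmetric and commuting, with $V>0$, then
$$\log M^\Delta_\epsilon(\mathcal N^{\otimes n})=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)-\frac s2\log n+O(1).$$

(b) If $\mathcal N$ is the cq channel with outputs $\sqrt{1-\delta}\,|0\rangle\pm\sqrt\delta\,|1\rangle$, where $0<\delta<\frac12$, then
$$\log M^\Delta_\epsilon(\mathcal N^{\otimes n})=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon^2)-\log n+O(1).$$

*Proof.* (a) The lower bound follows from (9), as in Theorem 4.2.

For the upper bound, use the construction of Theorem 5.2 with $\Lambda=I$. Now $T$ is a group-invariant projection that commutes with $\rho$ and increases with $\gamma$. Write $p_\gamma=\operatorname{Tr}T\rho=\Phi_n(\gamma)+O(n^{-1/2})$, and let $\mathcal M_\gamma$ be the channel with Choi state $T\rho/p_\gamma$. Then $\mathcal N^{\otimes n}-p_\gamma\mathcal M_\gamma$ is completely positive. By Lemma A.1(ii),
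$$F(\mathcal M_\gamma,\mathcal M_{\gamma-2t})^2=p_{\gamma-2t}/p_\gamma .$$

Take $\gamma=\lceil g_n(1-\epsilon)+b\rceil$, where $b$ is a constant to be chosen. For large $n$, the constants $K$ below do not depend on $b$. Apply Theorem 3.2 to the target $\mathcal M_\gamma$, with $m=Ke^\gamma n^{-s/2}$.

As long as $p_{\gamma-2t}\ge p_\gamma/2$, the bound (16) applies to $\mathcal M_{\gamma-2t}$ and shows that $f(m4^{-t})\ge1-Kt/\sqrt n$. For larger $t$ this inequality is trivial after enlarging $K$. We obtain a code of size at most $256m$ with $F(\mathcal M_\gamma,\mathcal M)\ge1-K/\sqrt n$.

Fix an input and a test. Let $\alpha$ and $\beta$ be the acceptance probabilities under $\mathcal M_\gamma$ and $\mathcal M$. Then $(\sqrt\alpha-\sqrt\beta)^2\le K/\sqrt n$. The acceptance probability under $\mathcal N^{\otimes n}$ is at most $1-p_\gamma+p_\gamma\alpha$, and completing the square gives
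$$p_\gamma\alpha-\beta\le\frac{p_\gamma}{1-p_\gamma}\big(\sqrt\alpha-\sqrt\beta\big)^2 .$$
Hence $\Delta(\mathcal N^{\otimes n},\mathcal M)\le1-p_\gamma+K/\sqrt n$, which is at most $\epsilon$ if $b$ is large.

(b) The upper bound follows from Theorem 5.3, because $\Delta\le\sqrt{1-F^2}$.

For the lower bound, put $\gamma=g_n(1-\epsilon^2)-b$ and $\Pi=\mathbb I\{\sigma^{\otimes n}\ge e^{-\gamma}\}$. Write the target output for an input word $x$ as
$$\psi_x=\sqrt p\,\phi_x+\sqrt{1-p}\,\chi_x,$$
with unit vectors $\phi_x$ and $\chi_x$ in the range and kernel of $\Pi$. Here $p=\Phi_n(\gamma)+O(n^{-1/2})$ does not depend on $x$. Choose the constant $b$ so that $\sqrt{1-p}>\epsilon+3/(\epsilon\sqrt n)$ for all large $n$.

Suppose a code has size at most $e^\gamma/n$. Its outputs satisfy $\tau_x\le Z$ with $\operatorname{Tr}Z\le e^\gamma/n$. The average of $(1-p)|\chi_x\rangle\langle\chi_x|$ over $x$ is $(I-\Pi)\sigma^{\otimes n}\le e^{-\gamma}I$. So some $x$ has $h^2:=\langle\chi_x|\tau_x|\chi_x\rangle\le1/(n\epsilon^2)$.

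Let $v$ be a unit eigenvector of $|\psi_x\rangle\langle\psi_x|-|\phi_x\rangle\langle\phi_x|$ for the eigenvalue $\sqrt{1-p}$. It lies in the span of $\phi_x$ and $\chi_x$, so
$$\langle v|\tau_x|v\rangle\le\big(|\langle v|\phi_x\rangle|+h\big)^2\le|\langle v|\phi_x\rangle|^2+3h .$$
The test $|v\rangle\langle v|$ then gives $\Delta\ge\sqrt{1-p}-3h>\epsilon$. $\square$

## 7 Conclusions

The singular saving found in [1] is one of two independent effects, and the second has no classical counterpart. Together they determine the third-order term of every regular channel with positive dispersion. Their sum, $\log n$, is the most that any channel of positive dispersion can save in purified distance.

For general quantum channels without symmetry, we have proved only the lower bound on the third-order term. Theorem 3.2 reduces the upper bound to a locally uniform estimate of $I^\epsilon_{\max}$. In diamond distance, our results leave open the noncommuting channels other than those of Theorem 6.1(b).

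## Statement on the use of AI

This paper, including its proofs, was written by an AI system.

## Appendix: Auxiliary lemmas

The first lemma is standard [17, 18]. We include its proof because we apply it to maps that do not preserve trace.

**Lemma A.1.** For $i=1,2$, let $W_i:A\to BE_i$ and $\mathcal E_i(X)=\operatorname{Tr}_{E_i}W_iXW_i^\dagger$.

(i) There is a contraction $D:E_2\to E_1$ with $\operatorname{Re}W_1^\dagger DW_2\ge F(\mathcal E_1,\mathcal E_2)\,I$.

(ii) Suppose both maps are covariant under the same representations, and the input representation is irreducible. Then $F(\mathcal E_1,\mathcal E_2)$ is attained at a maximally entangled input.

*Proof.* By Uhlmann's theorem, the output fidelity at an input with marginal $\theta$ on $A$ is
$$\max_{\|D\|\le1}\operatorname{Re}\operatorname{Tr}\theta\,W_1^\dagger DW_2 .$$
The minimax theorem gives (i). This expression is convex in $\theta$, and in case (ii) it is invariant under the group. Averaging $\theta$ over the group gives (ii). $\square$

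**Lemma A.2.** A channel is singular at $\theta$ if and only if $[H,\rho_{RE}]=0$. In that case $[w,\sigma]=0$, and $\log w-\log\sigma$ has the same law in $\psi$ as $\imath$.

*Proof.* Since $\rho_{RB}\psi=\rho_E\psi$, singularity is equivalent to $e^H\psi=w\psi$. If this holds, then $e^H\rho_{RE}=\operatorname{Tr}_B(w|\psi\rangle\langle\psi|)$ and $w\sigma=\operatorname{Tr}_{RE}(e^H|\psi\rangle\langle\psi|)$ are Hermitian. This gives both commutation relations. The observables $H$, $\log w$ and $\log\sigma$ then commute, and the first two agree on $\psi$, so the two laws coincide.

Conversely, suppose $[H,\rho_{RE}]=0$. Choose a Schmidt decomposition across $RE:B$ whose $RE$ vectors are eigenvectors of $e^H$. Give $w$ the same eigenvalues on the corresponding $B$ vectors, and extend it by the identity. $\square$

The last lemma is an uncertainty relation. Its proof is a discrete form of the positive-commutator argument of Putnam and Kato.

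**Lemma A.3.** Let $\omega$ be a state on $\mathbb C^d$. For each $n$ there is an operator $\Lambda\ge I$ that commutes with $\omega^{\otimes n}$ and has the following properties. First, $\operatorname{Tr}\omega^{\otimes n}\Lambda^2$ is bounded by a constant depending only on $d$. Second, for every Hermitian $X$ with $[X,\omega]\ne0$ and every real $y$,
$$\mathbb I\{y\le X_n<y+1\}\ \le\ \frac{2d\,(1+2\|X\|)}{\|[X,\omega]\|_2}\cdot\frac{\Lambda}{\sqrt n}.$$

*Proof.* For an operator $Y$, put $\mathbb F(Y)=n^{-1/2}(Y_n-n\operatorname{Tr}\omega Y)$, where $Y_n$ is again the sum over the $n$ factors. Take a Hermitian Hilbert–Schmidt orthonormal basis $\{A_k\}$, and define
$$\Lambda=I+\sum_k\mathbb F(A_k)^2 .$$

This operator does not depend on the basis. It therefore commutes with $u^{\otimes n}$ whenever the unitary $u$ commutes with $\omega$. In particular, it commutes with $\Pi_n$ for every spectral projection $\Pi$ of $\omega$. Since $\omega^{\otimes n}$ is a function of these operators, $\Lambda$ commutes with it.

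Next, $\Lambda^2\le(d^2+1)(I+\sum_k\mathbb F(A_k)^4)$. Under $\omega^{\otimes n}$, each $\mathbb F(A_k)$ is a normalised sum of bounded, centred i.i.d. variables. Its fourth moment is bounded, which proves the first property.

For the second, choose orthonormal eigenvectors $e,e'$ of $X$, with the eigenvalue of $e$ larger by $\delta>0$, such that $\ell=\langle e'|\omega|e\rangle$ satisfies
$$\delta|\ell|\ge\|[X,\omega]\|_2/d .$$
Put $L=|e\rangle\langle e'|$ and $E_y=\mathbb I\{X_n<y\}$. The operator $L_n$ raises $X_n$ by $\delta$, so $E_{y+\delta}L_n=L_nE_y$. Equivalently,
$$\sqrt n\,\ell\,(E_{y+\delta}-E_y)=\mathbb F(L)E_y-E_{y+\delta}\mathbb F(L).$$
For a unit vector $v$, expand $L$ in the basis $\{A_k\}$ and apply the Cauchy–Schwarz inequality. This gives
$$\sqrt n\,|\ell|\,\langle v|E_{y+\delta}-E_y|v\rangle\le\|\mathbb F(L^\dagger)v\|+\|\mathbb F(L)v\|\le2\langle v|\Lambda|v\rangle^{1/2}\le2\langle v|\Lambda|v\rangle .$$
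Finally, $[y,y+1)$ is covered by at most $(1+\delta)/\delta$ half-open intervals of length $\delta$, and $\delta\le2\|X\|$. $\square$
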